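# δ⁺, Lemma Application, and One Alternation of Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the strength of the liberalized δ⁺-rule in first-order proof trees whose cut formulas have boundedly many quantifier alternations. Let $k\ge2$, or let $k=1$ and equality be available. Then every proof tree with Gentzen's eigenvariable condition and $\Sigma_{k+1}$-cuts translates in polynomial time into a δ⁺-tree with $\Sigma_k$-cuts. On sequents of $\Sigma_{k+1}$-sentences the converse also holds, and both calculi are polynomially equivalent to proofs with $\Sigma_k$-cuts and reusable lemmas of that level. For every $k\ge1$, restoring the eigenvariable condition on these sequents without raising the level of the cuts costs one exponential in the worst case. For $k=1$ without equality, no polynomial translation from $\Sigma_2$-cuts exists.

## 1 Motivation

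In [17], Wirth follows a proof of the limit theorem for sums through a sequent calculus with the δ⁺-rule of Hähnle and Schmitt [12]. He observes that the variable introduced by a δ⁺-step can *escape* the scope of its quantifier and turn up in other branches. In his example this is a nuisance, because it makes the order of β- and δ⁺-steps matter.

His first open problem asks how the savings in proof size are distributed among the non-liberalized δ⁻-rule, the δ⁺-rule, and the δ⁺⁺-rule of [6]. He also records a referee's objection that improved δ-rules can be simulated by cuts anyway.

These rules have been compared at two extremes. With unrestricted cuts they are polynomially equivalent; see the proof of [1, Theorem 2.8] and [3, §3]. For cut-free proofs, exponential [6] and non-elementary [1, 2] speed-ups have been stated. We neither use nor examine the cut-free statements here.

The proofs for which Wirth's calculus is designed lie between these extremes. They contain lemmas and case distinctions, but these have few quantifier alternations. We know of no earlier comparison of the δ-rules in this range. It has an exact answer: *the δ⁺-rule is worth one alternation.*

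Throughout, δ-steps introduce variables subject to a variable-condition, as in [17]. Suppose that $k\ge2$, or that $k=1$ and equality is available.

1. For every end-sequent, passing from δ⁻ to δ⁺ lowers all cuts from $\Sigma_{k+1}$ to $\Sigma_k$ in polynomial time, and the proof remains a tree (Theorem 4.1).
2. For sequents of $\Sigma_{k+1}$-sentences, this is all that δ⁺ achieves. Up to polynomials, δ⁺, δ⁺⁺, and the reuse of lemmas of level $k$ have the same effect, and combining them adds nothing (Theorem 5.3).

After an informal introduction in §2 and the definitions in §3, we prove these theorems in §§4 and 5. In §6 we show that the gain over δ⁻ is exponential at every level $k\ge1$, and that equality is needed at level 1. We also discuss Skolem functions and quantified propositional logic. We close with open problems in §7.

## 2 Introduction to Levels, Lemmas, etc.

**Levels.** The level of a cut is the number of alternating quantifier blocks in its formula. The cost of cut elimination is a tower of exponentials whose height is, up to an additive constant, the highest level in the proof [8, 9]. So a simulation by cuts says little until we know which cuts it needs. The simulation in [1] cuts on formulas $\exists y\,(A(y)\to\forall x\,A(x))$, which raises the level. We will see that a raise is unavoidable.

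**Repetition.** To remove a cut on $\exists x\,B(x)$, one copies the subproof that uses a witness, once for each term offered as a witness. Nested cuts multiply these copies. Copying can be avoided by turning the subproof into a lemma and applying it several times.

This trade between the level of cuts and the reuse of subproofs is known. It appears in Krajíček's work on bounded-depth proofs [14], in quantified propositional logic [11, Chapter VII], and in the cut-elimination procedures of Buss [9] and of Pudlák and Thapen [16]. What is new here is that δ⁺ has the same effect *within a tree*.

**Escape.** Instead of running a subproof once for each candidate term, we run it once, on a variable that equals a successful candidate. Merging witnesses by a case distinction is an old idea. It occurs in Gödel's functional interpretation of contraction, and in the simulation of substitution by extension due to Dowd and to Krajíček and Pudlák [15].

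In a sequent calculus it meets an obstacle. The candidates contain eigenvariables of one subtree, whereas the merged witness is needed in another. The δ⁻-rule forbids this. The escape observed by Wirth permits it.

## 3 Background Required for the Proofs

Formulas are built from literals by $\wedge,\vee,\forall,\exists$. The empty conjunction $\top$ and the empty disjunction $\bot$ count as literals. The *conjugate* $\overline A$ is the negation normal form of $\neg A$. Free variables are distinct from bound variables, and we rename bound variables tacitly. Terms used for instantiation contain no bound variables. A *sequent* is a list of formulas, read disjunctively.

Let $\Sigma_0=\Pi_0$ be the class of quantifier-free formulas. Let $\Sigma_{k+1}$ be the closure of $\Pi_k$ under $\wedge,\vee,\exists$, and define $\Pi_{k+1}$ dually. No prenex form is required. These classes are closed under instances of subformulas, and $\Sigma_k\cup\Pi_k\subseteq\Sigma_{k+1}\cap\Pi_{k+1}$. A $\Sigma_{k+1}$-formula that starts with $\forall$ is in $\Pi_k$, and dually. A *$\Sigma_k$-sequent* is a list of $\Sigma_k$-*sentences*.

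### 3.1 Proof Trees

Trees grow downwards. Every child repeats its parent sequent and adds the formulas shown in Figure 1.

| Step | Principal formula | Added formulas |
|---|---|---|
| α | $A\vee B$ | $A,\ B$ |
| β | $A\wedge B$ | $A$ in one child, $B$ in the other |
| γ | $\exists x\,A(x)$ | $A(t)$, for a term $t$ |
| δ | $\forall x\,A(x)$ | $A(a)$, for a free variable $a$ |
| $k$-cut on $C\in\Sigma_k$ | none | $C$ in the left child, $\overline C$ in the right child |

*Figure 1: The rules.*

A cut on a $\Pi_k$-formula means the $k$-cut on its conjugate. The variable $a$ of a δ-step is a *δ-variable*. Every formula occurrence in a tree *descends* from a root formula or a cut formula, and is an instance of the subformula at a definite position of that formula.

An *axiom* is a sequent containing $\top$ or two conjugate literals. In logic *with equality*, a sequent is also an axiom if it contains $t=t$, or contains
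$$s_1\ne t_1,\ \dots,\ s_r\ne t_r,\ \overline{L(\vec t)},\ L(\vec s)$$
for a literal $L$. A tree is *closed* if its leaves are axioms. Its *size* is its number of symbols, including the terms of its γ-steps.

**Definition 3.1 (δ⁻-, δ⁺-, δ⁺⁺-Trees).** The *variable-condition* $R$ of a tree consists of the pairs $(b,a)$ such that $b$ is free in the principal formula of a δ-step with variable $a$.

- In a *δ⁻-tree*, the variable of a δ-step does not occur in the parent sequent.
- In a *δ⁺-tree*, no δ-variable occurs in the root, $R$ is acyclic, and different δ-steps have different variables.
- In a *δ⁺⁺-tree*, the last requirement on δ⁺-trees is weakened: δ-steps with the same variable have the same principal formula.

We write $\mathsf T^-_k$, $\mathsf T^+_k$, $\mathsf T^{++}_k$ for the calculi of closed trees of these kinds with $k$-cuts.

These are one-sided versions of LK, LK⁺, and LK⁺⁺ from [1]. They describe free-variable proofs after the closing substitution has been applied. To build a δ⁺-tree in the manner of [17], write a new free γ-variable $a^\gamma$ for each δ-variable $a$ in all γ-terms and cut formulas, and finally substitute $a$ for $a^\gamma$. This only subdivides some edges of $R$.

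By renaming, every δ⁻-tree can be made *regular*: different δ-steps have different variables, and each occurs only below its step. A regular δ⁻-tree is a δ⁺-tree.

### 3.2 Proof Forests

**Definition 3.2 (Forest).** Let $\Gamma$ be a list of sentences. A *$k$-forest* for $\Gamma$ is a sequence of trees with $k$-cuts whose roots are
$$\Gamma,\Phi_1;\quad\dots;\quad\Gamma,\Phi_m.$$
Each *lemma* $\Phi_i$ is a list of formulas from $\Sigma_k\cup\Pi_k$, and $\Phi_m$ is empty. Every leaf of the $i$-th tree is an axiom, or contains all formulas of $\Phi_j\sigma$ for some $j<i$ and some substitution $\sigma$ for free variables.

Imposing the conditions of Definition 3.1 on each tree separately gives the calculi $\mathsf F^-_k$, $\mathsf F^+_k$, $\mathsf F^{++}_k$.

Together with cuts on missing formulas, this gives the lemma application of [17, §3.2] for lemmas without rigid variables.

### 3.3 Some Small Trees

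Let $k\ge1$ and $B\in\Pi_k$. Descend in $B$ through $\wedge,\vee,\forall$ until a literal or an existential formula is reached. The quantifiers passed are the *outer quantifiers* of $B$. Let them bind the distinct variables $\vec y$, listed from left to right. Deleting them gives
$$B^\circ(\vec y)\in\Sigma_{k-1},\qquad\text{and we put}\qquad P(B):=\forall\vec y\,B^\circ(\vec y)\in\Pi_k .$$

For any formula $A(\vec x)$ we define a formula $\vec x\approx_A\vec t$. With equality, it is $\bigwedge_i x_i=t_i$. Without equality, it is the $\Pi_1$-formula
$$\bigwedge_L\ \forall\vec z\,\big(\overline{L(\vec t,\vec z)}\vee L(\vec x,\vec z)\big).$$
Here $L$ ranges over the literal occurrences in $A(\vec x)$, and $\vec z$ lists the variables of $L$ bound in $A$.

**Lemma 3.3.** Let $A$ be any formula and $B\in\Pi_k$. The following closed trees can be constructed in polynomial time.

(a) Cut-free δ⁻-trees for $\overline A,\ A$ and for $\overline B,\ B^\circ(\vec s)$.

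(b) Cut-free δ⁻-trees for $\vec t\approx_A\vec t$ and for $\overline{\vec s\approx_A\vec t},\ \overline{A(\vec t)},\ A(\vec s)$.

(c) A δ⁻-tree with $k$-cuts for $\overline{P(B)},\ B$.

(d) For distinct variables $\vec d$ not in $B$, a cut-free tree for $\overline{B^\circ(\vec d)},\ B$ with exactly one δ-step for each member of $\vec d$. The principal formula of that step contains only free variables of $B$ and earlier members of $\vec d$. All other δ-steps lie in subtrees given by (a).

**Proof.** For (a), (b), and (d), decompose the two related formulas in parallel. At a connective, do the α-step before the β-step. At a pair of quantifiers, do a δ-step with a new variable and then a γ-step with that variable. Each position is visited once.

An outer quantifier of $B$ has no partner in $B^\circ$. In (a), instantiate its conjugate with the prescribed term. In (d), do a δ-step with the prescribed variable.

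In (b), the decomposition ends in pairs $\overline{L(\vec t,\vec a)},L(\vec s,\vec a)$. With equality, α-steps on $\overline{\vec s\approx_A\vec t}$ give an axiom. Without equality, instantiate the disjunct belonging to $L$ with $\vec a$ and do a β-step. The tree for $\vec t\approx_A\vec t$ is immediate.

We prove (c) by induction on $B$.

- For a literal or an existential formula, use (a).
- For $B=\forall x\,G(x)$, a δ-step and a γ-step give $\overline{P(G(a))},G(a)$.
- For $B=G_1\vee G_2$, do the α-step and cut on $P(G_1)$ and $P(G_2)$. The children with $\overline{P(G_i)}$ close by induction. In the remaining branch, δ-steps give $G_1^\circ(\vec a_1)$ and $G_2^\circ(\vec a_2)$. Instantiate $\overline{P(B)}$ with $\vec a_1,\vec a_2$, and close by a β-step and (a).
- For $B=G_1\wedge G_2$, do the β-step. In the $i$-th child, proceed as in the previous case with $P(G_i)$ alone. Instantiate the other variables of $\overline{P(B)}$ arbitrarily, and close by an α-step and (a).

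Each induction hypothesis is used once, so the size is polynomial. ∎

The tree in (d) will be used only inside a larger tree whose root does not contain $\vec d$. Whenever we attach a tree from Lemma 3.3, we choose its δ-variables other than $\vec d$ new to the whole proof. We call them *auxiliary*.

## 4 The Translation: One Level Less with δ⁺

In this section, $k\ge2$, or $k=1$ and equality is available. This assumption serves only to ensure that the formulas $\vec x\approx_A\vec t$ are in $\Sigma_k$.

### 4.1 Explanation by an Example

Consider a cut on $\exists x\,\forall y\,Q(x,y)$ in a δ⁻-tree with equality. Suppose that the left subtree instantiates $x$ with $0$, applies a δ-step with variable $b$ to $\forall y\,Q(0,y)$, and then instantiates $x$ with $h(b)$. The right subtree introduces a variable $a$ for $x$ and works with the assumption $\forall y\,Q(a,y)$.

Ordinary cut elimination makes two copies of the right subtree. We keep one and replace the cut formula by the $\Sigma_1$-formula
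$$\exists x\,\Big(\big(x=0\wedge Q(0,d_1)\big)\vee\big(x=h(b)\wedge Q(h(b),d_2)\big)\Big).$$
Here $d_1$ and $d_2$ are the variables of δ⁺-steps on $\forall y\,Q(0,y)$ and $\forall y\,Q(h(b),y)$. Thus $Q(0,d_1)$ implies $\forall y\,Q(0,y)$, and likewise for $d_2$.

Either candidate, if successful, satisfies the new formula. Conversely, any $a$ satisfying it has the property $\forall y\,Q(a,y)$.

The variable $b$ now occurs above its δ-step and in the right subtree, so the result is no δ⁻-tree. But the new edges of the variable-condition are
$$b\to d_2,\qquad b\to a,\qquad d_1\to a,\qquad d_2\to a,$$
and they lead from the left subtree towards the right one. We now treat all cuts simultaneously in this way.

### 4.2 The New Cut Formulas

Let $T$ be a closed regular δ⁻-tree with $(k+1)$-cuts and an arbitrary root $\Gamma$. Number its nodes in preorder, visiting the left child of each cut first.

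Consider a cut of $T$ on $C\in\Sigma_{k+1}$. Descend in $C$ through $\wedge,\vee,\exists$ until a literal or a universal formula is reached. The subformula occurrences where we stop are the *components* of the cut. They are in $\Pi_k$. The positions visited, including those of the components, are called *upper*, as are the corresponding positions of $\overline C$. Write a component as $B(\vec x)$, where $\vec x$ lists the variables of $B$ that are bound in $C$ outside $B$.

A *candidate* for $B$ is a formula occurrence added in the left subtree of the cut, including its top node, that descends from $C$ and has the position of $B$. For a candidate $j$, let $B_j=B(\vec t_j)$ be its formula and $\nu_j$ the number of the node where it is added. Choose new variables $\vec d_j$ for the outer quantifiers of $B_j$, and put
$$D_j:=B_j^\circ(\vec d_j)\in\Sigma_{k-1},\qquad K_j:=D_j\wedge\overline{B_j}\in\Sigma_k .$$
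Listing $K_j$ in a sequent amounts to assuming $D_j\to B_j$. Define
$$B^*(\vec x):=\bigvee_{j\text{ a candidate for }B}\big(\vec x\approx_B\vec t_j\ \wedge\ D_j\big).$$
Let $C^*$ result from $C$ by replacing each component $B$ by $B^*$. Each $B^*$ is in $\Sigma_k$, and therefore so is $C^*$.

### 4.3 Expanding the New Tree

**Step 1.** Starting from $\Gamma$, cut successively on $K_j$ for all candidates $j$ of all cuts. Each right child contains $\overline{D_j}\vee B_j$. Close it by an α-step and Lemma 3.3(d). One branch remains open, and it contains all $K_j$.

**Step 2.** Continue this branch with a single copy of $T$. Replace each cut on $C$ by a cut on $C^*$. Replace each formula occurrence with an upper position by the corresponding instance of the starred subformula.

The $\vec t_j$ and $\vec d_j$ contain no bound variables. Hence all steps at upper positions other than components remain correct, with their old terms and δ-variables.

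**Step 3.** Whenever the copy adds a starred instance of a component or of its conjugate, insert a $k$-cut that restores the original formula.

*In the left subtree of the cut*, the formula added is $B^*(\vec t_j)$ for a candidate $j$. Cut on $B_j$, and continue the copy in the child containing $B_j$.

The other child contains $\overline{B_j}$ and $B^*(\vec t_j)$. Extract the $j$-th disjunct by α-steps and apply a β-step. This leaves sequents containing, respectively,
$$\vec t_j\approx_B\vec t_j\qquad\text{and}\qquad \overline{B_j},\ D_j.$$
They close by Lemma 3.3(b) and (a).

*In the right subtree of the cut*, the formula added is $\overline{B^*(\vec a)}$ for some δ-variables $\vec a$. Cut on $B(\vec a)$, and continue the copy in the child containing $\overline{B(\vec a)}$.

The other child contains $B(\vec a)$ and $\overline{B^*(\vec a)}$. If $B$ has no candidates, the latter formula is $\top$. Otherwise, β- and α-steps give one branch for each candidate $j$, containing
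$$\overline{\vec a\approx_B\vec t_j},\quad \overline{D_j},\quad B(\vec a),\quad K_j .$$
Apply a β-step to $K_j$. The child with $D_j$ closes by Lemma 3.3(a). The child with $\overline{B(\vec t_j)}$ closes by Lemma 3.3(b).

All instances of components and their conjugates are now restored. So the remaining steps of $T$ can be copied unchanged. Every literal of a leaf of $T$ is present at the corresponding new leaf, and the new tree is closed.

All its cuts are $k$-cuts. If $T$ has $N$ nodes, there are at most $2N$ candidates. Each node causes at most two insertions in Step 3, and each insertion uses $O(N)$ small trees on formulas of polynomial size. So the construction takes polynomial time.

### 4.4 The Variable-Condition Stays Acyclic

The δ-variables of the new tree are those of $T$, the members of the $\vec d_j$, and the auxiliary variables. Each belongs to exactly one δ-step, and none occurs in $\Gamma$. Other variables have no incoming edges in $R$. It remains to give the δ-variables ranks that increase along $R$.

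- A δ-variable of $T$ receives the number of the child node of its step in $T$.
- The members of $\vec d_j$ receive increasing ranks strictly between $\nu_j$ and $\nu_j+1$.
- The auxiliary variables receive ranks above all others, increasing along each branch.

By regularity, every δ-variable in the sequent at node $\nu$ of $T$ has rank at most $\nu$. We check the three kinds of δ-steps.

*A step for a member of $\vec d_j$.* Its principal formula contains only variables of $B_j$ and earlier members of $\vec d_j$. The δ-variables of $B_j$ have rank at most $\nu_j$.

*An auxiliary step.* Any auxiliary variable in its principal formula was introduced above it on the same branch.

*A step copied from $T$, with variable $a$.* The δ-variables of its old principal formula have smaller rank than $a$. Suppose the principal formula has changed. Then it has an upper position that is not a component, and it starts with $\forall$. So it descends from $\overline C$ for some cut on $C$, and the step lies in the *right* subtree of that cut.

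Any additional variables come from $B_j$ and $\vec d_j$ for candidates $j$ of the same cut. Their ranks are below $\nu_j+1$. Since node $\nu_j$ lies in the *left* subtree, $\nu_j+1$ is at most the rank of $a$.

Thus $R$ is acyclic, and we have proved:

**Theorem 4.1.** Let $k\ge2$, or let $k=1$ and equality be available. Every $\mathsf T^-_{k+1}$-proof of any sequent can be translated in polynomial time into a $\mathsf T^+_k$-proof of the same sequent.

## 5 Proof of the Equivalence of δ⁺ and Lemma Application

The next two lemmas hold for every $k\ge1$, with or without equality.

### 5.1 From δ⁺⁺ to Lemmas

The idea of obtaining a witness first and then restarting the proof is also behind the grafting procedure of Bonichon and Hermant [7]. We share the restarted proofs and keep track of their level.

**Lemma 5.1.** On $\Sigma_{k+1}$-sequents, $\mathsf F^{++}_k$-proofs translate in polynomial time into $\mathsf F^-_k$-proofs. A $\mathsf T^{++}_k$-proof of such a sequent, of size $S$ and with $m$ δ-variables, translates into a $\mathsf T^-_k$-proof of size $2^mS^{O(1)}$.

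**Proof.** Consider one tree of the forest, with root $\Gamma,\Phi$. All its formulas are in $\Sigma_{k+1}$, so the principal formulas of its δ-steps are in $\Pi_k$.

List its δ-variables as $a_1,\dots,a_m$, in an order extending $R$. Let $B_i=\forall x\,A_i(x)$ be the principal formula for $a_i$. Choose new variables $\vec d_i$ for the remaining outer quantifiers of $B_i$, and put
$$D_i:=B_i^\circ(a_i,\vec d_i),\qquad K_i:=D_i\wedge\overline{P(B_i)}\in\Sigma_k .$$
We replace the tree by δ⁻-trees $T_m,T_{m-1},\dots,T_0$, where $T_i$ has the root $\Gamma,\Phi,K_1,\dots,K_i$.

The tree $T_m$ copies the given tree, but replaces each δ-step with variable $a_i$ by a cut on $A_i(a_i)$. The copy continues in the child with $A_i(a_i)$. In the other child, apply a β-step to $K_i$. This leaves sequents containing
$$\overline{A_i(a_i)},\ D_i\qquad\text{and}\qquad\overline{P(B_i)},\ B_i,$$
which close by Lemma 3.3(a) and (c). Only auxiliary δ-steps remain.

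The tree $T_{i-1}$ starts with a cut on $P(B_i)$. In the child containing $P(B_i)$, do δ-steps with $a_i,\vec d_i$ to obtain $D_i$. These are δ⁻-steps, because these variables do not occur in $\Gamma,\Phi,K_1,\dots,K_{i-1},B_i$.

There are now two open branches, one containing $D_i$ and one containing $\overline{P(B_i)}$. In both, cut on $K_i$. The child with $K_i$ closes by the lemma of $T_i$, with the identity substitution. The child with $\overline{D_i}\vee P(B_i)$ closes by an α-step and Lemma 3.3(a). This proves the first claim.

For the second claim, replace the two lemma applications in each $T_{i-1}$ by copies of $T_i$, renaming δ-variables apart. The resulting tree has $2^mS^{O(1)}$ nodes, and its branches and sequents have polynomial size. ∎

### 5.2 From Lemmas to Cuts

**Lemma 5.2.** $\mathsf F^-_k$-proofs translate in polynomial time into $\mathsf T^-_{k+1}$-proofs.

**Proof.** Let $U_i\in\Pi_{k+1}$ be the universal closure of $\bigvee\Phi_i$. Cut successively on $U_1,\dots,U_{m-1}$, continuing each time in the child with $\overline{U_i}$.

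In the child with $U_i$, all formulas are sentences. So δ⁻- and α-steps produce $\Phi_i$, and we can attach the $i$-th tree. Attach the last tree to the remaining branch.

A leaf that was closed by $\Phi_j\sigma$ now also contains $\overline{U_j}$. Instantiate this formula according to $\sigma$, and close by β-steps and Lemma 3.3(a). ∎

### 5.3 The Equivalence

Theorem 4.1 and Lemmas 5.1 and 5.2 give the cycle of polynomial-time translations
$$\mathsf T^-_{k+1}\to\mathsf T^+_k\subseteq\mathsf T^{++}_k\subseteq\mathsf F^{++}_k\to\mathsf F^-_k\to\mathsf T^-_{k+1}.$$
Moreover, $\mathsf T^+_k\subseteq\mathsf F^+_k\subseteq\mathsf F^{++}_k$. Hence:

**Theorem 5.3.** Let $k\ge2$, or let $k=1$ and equality be available. On $\Sigma_{k+1}$-sequents, the calculi
$$\mathsf T^-_{k+1},\quad\mathsf T^+_k,\quad\mathsf T^{++}_k,\quad\mathsf F^-_k,\quad\mathsf F^+_k,\quad\mathsf F^{++}_k$$
translate into each other in polynomial time.

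In [17, §5.4], the δ⁺⁺-rule repairs a proof spoiled by an early β-step. Under the assumptions of Theorem 5.3, such repairs save at most a polynomial in proof size. The same holds for sharing repeated arguments as lemmas of level $k$, even if the repetitions are different instances.

## 6 Discussion

### 6.1 δ⁻ instead of δ⁺

We show that the exponential in Lemma 5.1 cannot be avoided. Until the proof of Theorem 6.3, equality is available. Let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$.

Let $\Theta$ consist of the universal closures of

1. $e(0,v)=v'$,
2. $e(u',v)=e(u,e(u,v))$,
3. $Q(0,x,f(x))\vee Q(0,x,g(x))$,
4. $Q(u,x,y)\wedge Q(u,y,z)\to Q(u',x,z)$.

Let $N_0$ be the numeral for $n$, formed from $0$ by the successor symbol $'$, and let $N_{i+1}:=e(N_i,0)$. For $k\ge1$, define the $\Sigma_1$-sequent
$$\Gamma_{k,n}:=\ \overline\Theta,\ \exists y\,Q(N_{k-1},0,y),$$
where $\overline\Theta$ lists the conjugates of the members of $\Theta$.

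**Lemma 6.1.** $\Gamma_{k,n}$ has a $\mathsf T^-_{k+1}$-proof of size polynomial in $n+2^k$.

**Proof.** We use the Gentzen–Solovay construction; compare [8]. Put
$$J_0(u):=\forall x\,\exists y\,Q(u,x,y),\qquad J_{i+1}(u):=\forall v\,\big(\overline{J_i(v)}\vee J_i(e(u,v))\big).$$
Then $J_i\in\Pi_{i+2}$, and its size is $2^{O(i)}$. All sequents below also contain $\overline\Theta$.

First, $\overline{J_i(t)},J_i(t')$ has a cut-free proof. For $i=0$, use the assumption $J_0(t)$ twice in succession and apply (4). For $i>0$, introduce a variable $a$ for $v$, and instantiate $\overline{J_i(t)}$ with $a$ and $e(t,a)$. After α- and β-steps and Lemma 3.3(a), there remains
$$\overline{J_{i-1}(e(t,e(t,a)))},\ J_{i-1}(e(t',a)).$$
This closes by (2) and Lemma 3.3(b).

Second, $J_i(0)$ is provable. For $i=0$, use (3). For $i>0$, introduce $a$ and cut on $J_{i-1}(a')$. One child closes by the previous paragraph, the other by (1) and Lemma 3.3(b).

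Now $n+1$ cuts on instances of $J_{k-1}$ establish $J_{k-1}(N_0)$. Taking $v=0$, we pass from $J_{i+1}(N_l)$ and $J_i(0)$ to $J_i(N_{l+1})$. Repeating this gives $J_0(N_{k-1})$, and hence the goal. All cuts are on $\Pi_{k+1}$-formulas. ∎

For the lower bound, we count the solutions for $y$ that a proof can offer.

**Lemma 6.2.** For every $j\ge1$ there is a $c$ such that, for all $k$ and $n$, the size $S$ of any $\mathsf T^-_j$-proof of $\Gamma_{k,n}$ satisfies
$$\exp_j(S^c)\ge\exp_{k+1}(n).$$

**Proof.** Theorem 4.1 followed by Lemma 5.1 lowers the level of a δ⁻-tree by one, taking size $S$ to at most $2^{S^{O(1)}}$. So it suffices to treat $j=1$.

On $\mathbb N$, interpret $0$, $'$, and $=$ as usual, and put
$$e(u,v)=v+2^u,\qquad f(x)=2x+1,\qquad g(x)=2x+2.$$
Interpret any further symbols except $Q$ in a fixed way. For each function $p$ with $p(x)\in\{2x+1,2x+2\}$ for all $x$, let $Q(u,x,y)$ mean $y=p^{2^u}(x)$. This gives a model of $\Theta$.

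In this model, the only solution of the goal is $p^{\ell}(0)$, where $\ell=\exp_k(n)$. As $p$ varies, this solution takes $2^\ell=\exp_{k+1}(n)$ values.

Fix a regular $\mathsf T^-_1$-proof and a function $p$. We define a valuation, together with a finite range for each quantifier. Variables other than δ-variables receive the value $0$.

For a cut $\kappa$, let $V_\kappa$ consist of $0$ and the values of the γ-terms in its left subtree. In formulas descending from $\kappa$, restrict all quantifiers to $V_\kappa$. In formulas descending from the root, restrict them to the set $V$ consisting of $0$ and the values of all γ-terms.

Assign the δ-variables in preorder. The principal formula of a δ-step descends from the $\Pi_1$-formula of some cut $\kappa$, so the step lies in the right subtree of $\kappa$. By regularity, $V_\kappa$ and the values of the variables in the principal formula are already determined. Choose a value in $V_\kappa$ that falsifies the added formula if possible, and $0$ otherwise.

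Under this reading, every step whose parent sequent is false has a false child. For δ-steps this holds by our choice. For a γ-step descending from $\kappa$, it holds because the step lies in the left subtree of $\kappa$, so its term has a value in $V_\kappa$. The other cases are immediate.

Axioms are true, so the root is true. The formulas of $\overline\Theta$ are existential and remain false under the restriction. Hence $p^\ell(0)\in V$.

Each δ-variable has received the value of $0$ or of a γ-term containing only earlier δ-variables. There are at most $S+1$ such terms, and the function symbols do not depend on $p$. So at most $(S+1)^S$ valuations arise as $p$ varies. Therefore
$$\exp_{k+1}(n)\le(S+1)^{S+1}.\qquad∎$$

**Theorem 6.3.** Fix $k\ge1$. With or without equality, there are $\Sigma_1$-sequents that have $\mathsf T^+_k$-proofs of size $n^{O(1)}$, but whose $\mathsf T^-_k$-proofs all have size $2^{\Omega(n)}$.

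**Proof.** With equality, take $\Gamma_{k,n}$. Lemma 6.1 and Theorem 4.1 give the short proofs. Lemma 6.2 with $j=k$ gives $S^c\ge2^n$.

Without equality, regard $=$ as an ordinary predicate. Add to $\Theta$ the finitely many universal sentences saying that it is a congruence for $'$, $e$, $f$, $g$, and $Q$. By induction on terms, every equality axiom in the short proofs then has a polynomial derivation with quantifier-free cuts. The added sentences hold in the models above, so the lower bound is unchanged. ∎

In particular, δ⁺ cannot save two levels at polynomial cost. The sequents $\Gamma_{k+1,n}$ have polynomial $\mathsf T^-_{k+2}$-proofs. By Lemmas 5.1, 5.2, and 6.2, their $\mathsf T^+_k$-proofs are exponential.

### 6.2 Level 1 without Equality

The case excluded from Theorems 4.1 and 5.3 is a true exception. Consider the sentences
$$E_0:=\forall x\,\exists y\,Q_0(x,y),$$
$$E_{i+1}:=\forall x,y,z\,\big(Q_i(f(x),y)\wedge Q_i(g(x,y),z)\to Q_{i+1}(x,z)\big),$$
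and the $\Sigma_2$-sequent
$$\Delta_n:=\ \overline{E_0},\dots,\overline{E_n},\ \exists z\,Q_n(0,z).$$

**Theorem 6.4.** Without equality, $\Delta_n$ has $\mathsf F^-_1$- and $\mathsf T^-_2$-proofs of polynomial size, but every $\mathsf T^{++}_1$-proof of it has at least $2^n$ γ-steps.

**Proof.** Take the lemmas $\exists y\,Q_i(a,y)$ for $i=0,\dots,n$. The first follows from $E_0$. Each later one follows from two instances of its predecessor, using two 1-cuts. This gives the $\mathsf F^-_1$-proof, and Lemma 5.2 gives the $\mathsf T^-_2$-proof.

For the lower bound, associate a set of terms with each word $w$ over $\{f,g\}$:
$$X_\epsilon:=\{0\},\quad X_{wf}:=\{f(t)\mid t\in X_w\},\quad X_{wg}:=\{g(t,s)\mid t\in X_w,\ s\text{ any term}\}.$$
These sets are pairwise disjoint and closed under substitution.

Suppose that a $\mathsf T^{++}_1$-proof has fewer than $2^n$ γ-steps. Choose $w$ of length $n$ such that none of its γ-terms lies in $X_w$. Call an atom $Q_i(t,s)$ *forbidden* if $t\in X_v$, where $v$ is the prefix of $w$ of length $n-i$. If the conclusion of an instance of $E_{i+1}$ is forbidden, then so is one of its premises.

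We consider structures whose universe is the set of all terms, with every term denoting itself. We identify such a structure with its set of true atoms. It is *admissible* if it satisfies $E_1,\dots,E_n$ and contains no forbidden atom. A finite set of $\Sigma_1$-formulas is *feasible* if it holds in some admissible structure. The empty set is feasible.

*Claim 1.* If $\Psi\cup\{\exists x\,G(x)\}$ is feasible and does not contain the variable $a$, then $\Psi\cup\{G(a)\}$ is feasible.

Let an admissible $M$ satisfy $\Psi$ and $G(t)$. Choose a substitution $\theta$ that fixes the free variables of $\Psi$ and $\exists x\,G(x)$, maps $a$ to $t$, and maps the remaining variables onto the set of all variables. Put
$$M':=\{A\mid A\text{ an atom},\ A\theta\in M\}.$$
The map $s\mapsto s\theta$ from $M'$ to $M$ is surjective, commutes with function symbols, and preserves and reflects atoms. Since there is no equality, it preserves and reflects all formulas. So $M'$ satisfies $\Psi$, $G(a)$, and $E_1,\dots,E_n$. Instances of forbidden atoms are forbidden, so $M'$ is admissible.

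*Claim 2.* If $\Psi$ is feasible and $t\notin X_w$, then $\Psi\cup\{\exists y\,Q_0(t,y)\}$ is feasible.

Let an admissible $M$ satisfy $\Psi$. Since $\Psi\subseteq\Sigma_1$, some finite set $\Lambda$ of literals true in $M$ implies $\Psi$. Choose a variable $b$ not occurring in $\Lambda$ or $t$. Let $M'$ be the closure under $E_1,\dots,E_n$ of the positive literals of $\Lambda$ together with $Q_0(t,b)$. It contains no forbidden atom.

By induction on the closure, each atom of $M'$ either belongs to $M$ and does not contain $b$, or has the form $Q_i(s,b)$ with $b$ not in $s$. Indeed, in an application of $E_{i+1}$, the first argument $g(x,y)$ cannot contain $b$. So the first premise belongs to $M$. If $z\ne b$, the second premise and the conclusion also belong to $M$ and do not contain $b$.

Thus the negative literals of $\Lambda$ remain true in $M'$, which proves the claim.

Now list the δ-variables $a_1,\dots,a_m$ of the proof in an order extending $R$. Their principal formulas $\forall x\,A_j(x)$ are in $\Pi_1$. Start with $\Psi=\emptyset$. For $j=1,\dots,m$, add $\overline{A_j(a_j)}$ to $\Psi$ if $\Psi\cup\{\exists x\,\overline{A_j(x)}\}$ is feasible. The variable $a_j$ does not occur in that set, so Claim 1 preserves feasibility. Then use Claim 2 to add $\exists y\,Q_0(t,y)$ for every γ-term $t$ of the proof.

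Let an admissible $M$ satisfy the resulting set. If $\forall x\,A_j(x)$ is false in $M$, then $M$ shows that the test at stage $j$ succeeded. Hence $A_j(a_j)$ is false too. Every instance of $\overline{E_0}$ added by a γ-step is false in $M$. So is every root formula other than $\overline{E_0}$.

We can therefore follow a branch on which all formulas except $\overline{E_0}$ are false. It cannot end in an axiom, a contradiction. ∎

### 6.3 Skolem Functions instead of Variable-Conditions

Our δ-variables have no arguments, so a cut formula cannot quantify into them. Theorem 5.3 depends on this.

In a *Skolem tree*, a δ-step on an instance $\forall x\,A(\vec t,x)$ of $\forall x\,A(\vec z,x)$ adds $A(\vec t,h_A(\vec t))$. Here $\vec z$ lists all free variables of the latter formula, and $h_A$ is a function symbol reserved for it, as in [6]. These symbols do not occur in the root, and the relation "$h_B$ occurs in $A$" is acyclic. Cut formulas may contain them, with arbitrary arguments.

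The following observation uses the ε-translation of Hilbert and Bernays [13]. Related speed-ups are in [4, 5].

**Proposition 6.5.** With equality, the sequents $\Gamma_{n,n}$ have closed Skolem trees with 1-cuts of size elementary in $n$. For no fixed $k\ge1$ do they have $\mathsf F^{++}_k$-proofs of elementary size.

**Proof.** The second statement follows from Lemmas 5.1, 5.2, and 6.2.

For the first, take a regular version of the proof of Lemma 6.1, of size $S=2^{O(n)}$. For each subformula $F$ of a cut formula, define a quantifier-free formula $F^s$. The translation fixes literals, commutes with connectives and conjugation, and satisfies
$$(\forall x\,G)^s:=G^s\{x\mapsto h_{G^s}(\vec z)\}.$$
Replace each occurrence $F\sigma$ descending from a cut by $F^s\sigma$.

Going downwards, replace the variable of each δ-step on $(\forall x\,G)\sigma$ by $h_{G^s}(\vec z)\sigma$. This turns the δ-steps into repetitions, which we delete.

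A former γ-step must now pass from some $H(r)$ to $H(t)$, where $H$ is quantifier-free and $r$ is the Skolem term for $\forall x\,\overline{H(x)}$. Cut on $H(t)$. In the child with $\overline{H(t)}$, cut on $\exists x\,H(x)$. A γ-step gives $H(t)$ on the left, and a δ-step gives $\overline{H(r)}$ on the right. Both branches close propositionally.

The nested replacements have depth $O(S)$, so the resulting size is $2^{S^{O(1)}}$. ∎

### 6.4 Truth Values instead of Individuals

Let the formulas be quantified Boolean formulas, and let the terms be the quantifier-free formulas. Then $\mathsf T^-_k$ is the one-sided version of the tree-like calculus $G_k^*$. Its dag-like counterpart is $G_k$ [10, 11].

**Corollary 6.6.** Let $k\ge1$. On sequents of quantified Boolean formulas from $\Sigma_k\cup\Pi_k$, the calculus $G_k^*$ with the δ⁺-rule is polynomially equivalent to $G_k$.

**Proof.** Treat the free variables of the end-sequent as constants. Define $\vec x\approx_A\vec t$ as the quantifier-free formula $\bigwedge_i(x_i\leftrightarrow t_i)$. In Lemma 3.3(b), a substituted literal is now handled by a β-step on a disjunct of $\overline{s_i\leftrightarrow t_i}$ and by (a). The rest of Lemma 3.3, and §§4 and 5, apply unchanged.

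Lemma 5.1 turns a δ⁺-tree into a forest that applies its lemmas without instantiation. Reading these applications as weakenings gives a $G_k$-proof.

Conversely, all formulas in a $G_k$-proof of such a sequent are in $\Sigma_k\cup\Pi_k$. Rename its free variables to new ones and make each line a lemma, proved from its premises by at most one step or by Lemma 3.3(a). The original end-sequent is an instance of the last lemma. Now apply Lemma 5.2 and Theorem 4.1. ∎

Cook and Morioka [10] showed that, given a proof of a prenex $\Sigma_1$-formula and values for its free variables, finding witnesses is possible in polynomial time for $G_1^*$, but is PLS-complete for $G_1$. So a polynomial-time removal of the δ⁺-rule from $G_1^*$ would solve every polynomial local search problem in polynomial time.

## 7 Conclusion

The escape of δ⁺-variables lets a single subproof serve all candidates for a witness. For $k\ge2$, and for $k=1$ with equality, this removes one level of cuts. On $\Sigma_{k+1}$-sequents it is then exactly as strong as lemma application. The referee quoted in [17] was right that cuts can replace the liberalized rules, but at polynomial cost these cuts must in general be more complex than the ones already present. Several questions remain.

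### 7.1 Arbitrary End-Sequents?

Theorem 4.1 holds for all end-sequents, whereas Lemma 5.1 needs δ-formulas of level at most $k$. Is there a natural δ⁻-calculus equivalent to $\mathsf T^+_k$ on all sequents?

### 7.2 What Lies in Between?

Without equality, $\mathsf T^+_1$ lies strictly between $\mathsf T^-_1$ and $\mathsf T^-_2$ on $\Sigma_2$-sequents. Does it correspond to a restricted form of lemma application?

### 7.3 Proof Search?

Our translation needs a finished proof, because the new cut formulas list all candidates. Can these lists be left open during proof search and extended lazily, as the instances of free γ-variables are?

## References

[1] J. P. Aguilera, M. Baaz (2019). *Unsound inferences make proofs shorter.* J. Symbolic Logic 84, 102–122.

[2] M. Baaz, C. G. Fermüller (1995). *Non-elementary speedups between different versions of tableaux.* TABLEAUX 1995, LNAI 918, Springer.

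[3] M. Baaz, M. Gamsakhurdia (2026). *Proof theory of quantifier shifts – an overview.* arXiv:2610.37887.

[4] M. Baaz, A. Leitsch (1992). *Complexity of resolution proofs and function introduction.* Ann. Pure Appl. Logic 57, 181–215.

[5] M. Baaz, A. Lolić (2024). *Epsilon calculus provides shorter cut-free proofs.* arXiv:2401.09183.

[6] B. Beckert, R. Hähnle, P. H. Schmitt (1993). *The even more liberalized δ-rule in free variable semantic tableaux.* Kurt Gödel Colloquium 1993, LNCS 713, Springer.

[7] R. Bonichon, O. Hermant (2015). *A syntactic soundness proof for free-variable tableaux with on-the-fly Skolemization.* arXiv:1505.06376.

[8] S. R. Buss (2012). *Sharpened lower bounds for cut elimination.* J. Symbolic Logic 77, 656–668.

[9] S. R. Buss (2015). *Cut elimination in situ.* In: Gentzen's Centenary, Springer.

[10] S. Cook, T. Morioka (2005). *Quantified propositional calculus and a second-order theory for NC¹.* Arch. Math. Logic 44, 711–749.

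[11] S. Cook, P. Nguyen (2010). *Logical Foundations of Proof Complexity.* Cambridge University Press.

[12] R. Hähnle, P. H. Schmitt (1994). *The liberalized δ-rule in free variable semantic tableaux.* J. Automated Reasoning 13, 211–221.

[13] D. Hilbert, P. Bernays (1939). *Grundlagen der Mathematik II.* Springer.

[14] J. Krajíček (1994). *Lower bounds to the size of constant-depth propositional proofs.* J. Symbolic Logic 59, 73–86.

[15] J. Krajíček, P. Pudlák (1989). *Propositional proof systems, the consistency of first order theories and the complexity of computations.* J. Symbolic Logic 54, 1063–1079.

[16] P. Pudlák, N. Thapen (2026). *Quantified propositional calculi and narrow implicit proofs.* arXiv:2606.10535.

[17] C.-P. Wirth (2006). *lim+, δ⁺, and Non-Permutability of β-Steps.* SEKI-Report SR-2005-01. arXiv:0902.3635.
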